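\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}


\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\def\E{\operatorname{\mathbb{E}}}
\def\Diam{\operatorname{diam}}
\def\Complexes{{\mathbb{C}}}

\begin{document}

\title{On the sharp form of Hoeffding's bound\\ in the complex case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 Isaev and McKay showed that $\abs{\E e^{Z-\E Z}-1}\le e^{d^2/8}-1$ for
 every complex random variable $Z$ of diameter at most~$d$. They predicted
 that the optimal bound for real variables also holds for complex ones, and
 obtained this for $d\le 3.12$. We prove it for all~$d$ and identify the
 case of equality. For $d\le3$ we also determine the set of all values of
 $\E e^{Z-\E Z}$.
\end{abstract}

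\section{Introduction}\label{intro}

Hoeffding's lemma~\cite{Hoeffding} says that $\E e^{X-\E X}\le e^{d^2/8}$
when $X$ is confined to a real interval of length~$d$. Its proof gives more.
For $d>0$, put
\[
  a=1-\frac{d}{e^d-1},\qquad b=d-a,\qquad
  M(d)=\frac{e^d-1}{d}\,e^{-a},\qquad G(d)=M(d)-1,
\]
and let $H_d$ be a random variable with mean zero and support $\{-a,b\}$.

\begin{lemma}[{\cite{Hoeffding}; see also \cite[Lemma~2.1]{IM}}]\label{Hoeff}
  If a real random variable $X$ lies in an interval of length $d>0$, then
  \[ 1\le \E e^{X-\E X}\le M(d). \]
  The upper bound is attained exactly when $X-\E X$ has the law of~$H_d$.
\end{lemma}

The constant $M(d)$ is also known as Specht's ratio~\cite{Specht}, evaluated
at~$e^d$.

For a complex random variable $Z$, write $\Diam Z$ for the diameter of its
support. The main theorem of Isaev and McKay~\cite[Theorem~1.1]{IM} is that
$\Diam Z\le d$ implies
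\begin{equation}\label{old}
   \abs{\E e^{Z-\E Z}-1}\le e^{d^2/8}-1 .
\end{equation}
This inequality underlies their estimates for complex martingales in
asymptotic enumeration~\cite{IM2}. With the help of a numerical optimisation,
they replaced the right side of~\eqref{old} by $G(d)$ for
$d\le d_0\approx3.12$ \cite[Theorem~2.1]{IM}, and they predicted that the
restriction on $d$ is unnecessary. We know of no later progress on this
question. Our main theorem confirms the prediction.

\begin{thm}\label{main}
  Let $d>0$, and let $Z$ be a complex random variable with $\Diam Z\le d$.
  Then
  \[ \abs{\E e^{Z-\E Z}-1}\le G(d), \]
  with equality if and only if $Z-\E Z$ has the law of~$H_d$.
\end{thm}

The bound is thus optimal for every~$d$. It is always smaller than that
in~\eqref{old}, and $G(d)\sim e^{d-1}/d$ as $d\to\infty$. At $d=10$, for
example, the two bounds are about $810$ and $268\,000$. One consequence is a
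sharp form of \cite[Theorem~2.7]{IM2} when the conditional diameters are
bounded by constants.

\begin{cor}\label{mart}
  Let $Z_0,\ldots,Z_n$ be a bounded complex martingale with respect to
  $\mathcal F_0,\ldots,\mathcal F_n$. Suppose that the conditional law of
  $Z_k$ given $\mathcal F_{k-1}$ almost surely has diameter at most~$d_k$,
  where $d_1,\ldots,d_n$ are positive constants. Then
  \[ \abs{\E e^{Z_n-Z_0}-1}\le \prod_{k=1}^n M(d_k)-1, \]
  and the bound is attained for every choice of $d_1,\ldots,d_n$.
\end{cor}

Isaev and McKay also asked for the boundary of the set
\[ S_d=\{\E e^{Z-\E Z} : \Diam Z\le d\}. \]
We find it for $d\le3$. If $Z$ equals $\zeta$ with probability $p$ and $0$
otherwise, then $\E e^{Z-\E Z}$ is
\[ \Phi(p,\zeta)=(1-p+pe^\zeta)\,e^{-p\zeta}. \]
Throughout, $\log$ denotes the principal logarithm.

\begin{thm}\label{region}
  Let $0<d\le3$, and put $p(\zeta)=\Re\bigl(1/\zeta-1/(e^\zeta-1)\bigr)$.
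  Then $S_d$ is the closed region bounded by the simple closed curve
  \[
    \phi\mapsto\Phi\bigl(p(de^{i\phi}),\,de^{i\phi}\bigr),
    \qquad -\pi/2\le\phi\le\pi/2 .
  \]
  The set $\log S_d$ is convex, and each point of $S_d$ is attained by a
  variable of diameter at most $d$ supported on at most two points.
\end{thm}

The same method bounds the logarithm when the imaginary part has diameter
less than~$\pi$.

\begin{thm}\label{logthm}
  If $\Diam Z\le d$ and $\Diam\Im Z\le\delta$, where $0<\delta<\pi$, then
  $\E e^{Z-\E Z}\notin(-\infty,0]$ and
  \[
    \abs{\log\E e^{Z-\E Z}}\le\frac{d^2}{\delta^2}\log\sec\frac\delta2 .
  \]
\end{thm}

For $\delta=d$, equality holds when $Z$ is uniform on $\{\pm id/2\}$. For
real $Z$, letting $\delta\to0$ recovers Hoeffding's exponent $d^2/8$. The
related bound $\abs{\E e^{Z-\E Z}}\ge\cos(\delta/2)$, which concerns only the
modulus, is the complex arithmetic--geometric mean inequality; see
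Wilf~\cite{Wilf}.

Three ingredients come from~\cite{IM}: the bound for two-point supports, the
reduction to three-point supports, and the second-order variation of the
three probabilities. As noted there, local maxima on three points do occur,
so the variation alone cannot prove Theorem~\ref{main}. We use it to place the
three points on an explicit curve, and then show that they are too far apart.
Section~\ref{ss:small} proves Theorems~\ref{region} and~\ref{logthm} by a
maximum principle. Section~\ref{ss:three} studies three-point maxima, and
Section~\ref{ss:main} deduces Theorem~\ref{main}. The numerically determined
constant $d_0$ is not used.

\section{Results}

We omit the argument of $M$ and $G$ when it is~$d$. From the definitions,
$0<a<\min\{1,d/2\}$ and
\begin{equation}\label{chord}
   e^{-a}=M(1-a),\qquad e^b=M(1+b).
\end{equation}
Differentiating these equations and $a+b=d$ with respect to $d$ gives
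\begin{equation}\label{derivs}
   a'=\frac{b(1-a)}d,\qquad b'=\frac{a(1+b)}d,\qquad
   (\log M)'=\frac{ab}d<\frac d4 .
\end{equation}
In particular, $a$ is increasing, $G$ increases continuously from $0$
to~$\infty$, and $M<e^{d^2/8}$.

The next lemma is \cite[Lemma~2.3]{IM}. We repeat the argument in order to
obtain the case of equality.

\begin{lemma}\label{twopoints}
  Theorem~\ref{main} holds for variables supported on at most two points.
\end{lemma}
\begin{proof}
  We must bound $\abs{\Phi(p,\zeta)-1}$ for $\abs\zeta\le d$. Since
  $\Phi(p,\zeta)=\Phi(1-p,-\zeta)$, assume that $p\le\frac12$. Then
  $\mu_k=p(1-p)^k+(1-p)(-p)^k\ge0$ for $k\ge2$, and Lemma~\ref{Hoeff} gives
  \[
    \abs{\Phi(p,\zeta)-1}=\Bigl|\sum_{k\ge2}\frac{\mu_k\zeta^k}{k!}\Bigr|
    \le\Phi(p,\abs\zeta)-1\le G .
  \]
  Equality requires $\abs\zeta=d$ and $p=a/d<\frac12$. In that case
  $\mu_2,\mu_3>0$, so it also requires $\zeta^2$ and $\zeta^3$ to have the
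  same argument. Hence $\zeta=d$.
\end{proof}

\subsection{The complex case: exact region for small diameter}\label{ss:small}

Write $\psi(p,\zeta)=\log\Phi(p,\zeta)$ for $0\le p\le1$ and
$\abs{\Im\zeta}<\pi$.

\begin{lemma}\label{hull}
  Let $Z$ have compact support $K$, with $\Diam\Im Z<\pi$. Then
  $\E e^{Z-\E Z}\notin(-\infty,0]$, and $\log\E e^{Z-\E Z}$ lies in the
  convex hull of $\{\psi(p,z-z') : 0\le p\le1,\ z,z'\in K\}$.
\end{lemma}
\begin{proof}
  Translate $K$ into the strip $\abs{\Im z}<\pi/2$. If $Y$ is supported
  in~$K$, then $\Re\E e^Y>0$. So $\Lambda(Y)=\log\E e^Y-\E Y$ has imaginary
  part in $(-\pi,\pi)$, and it is the principal logarithm of $\E e^{Y-\E Y}$.

  The stated convex hull is compact, so by approximation we may take $K$
  finite. It then suffices to show that, for each $\lambda\in\Complexes$, the
  maximum of $\Re(\bar\lambda\Lambda(Y))$ is attained by a variable $Y$ with
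  at most two atoms.

  Choose a maximiser with as few atoms as possible, and suppose that it has
  at least three. Vary three of its positive probabilities with their sum
  fixed, so that they range over a triangle. Both $u=\E e^Y$ and $\E Y$ are
  affine functions on this triangle. If $u$ is injective, then $\E Y$ is a
  real-affine function of~$u$, so $\Re(\bar\lambda\Lambda)$ is a harmonic
  function of~$u$. If $u$ is not injective, then it is constant on a chord
  through the maximiser, and $\Lambda$ is affine on that chord. In both cases
  the maximum is also attained on the boundary of the triangle, where there
  are fewer atoms. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logthm}]
  By Lemma~\ref{hull}, it is enough to bound $\abs{\psi(p,\zeta)}$ for
  $0<p<1$, $\abs\zeta\le d$ and $\abs{\Im\zeta}\le\delta$. Both $\psi$ and
  $\partial_\zeta\psi$ vanish at $\zeta=0$, and
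  \[
    \partial_\zeta^2\psi=\frac1{4\cosh^2\bigl((\zeta+r)/2\bigr)},
    \qquad\text{where } r=\log\frac p{1-p}.
  \]
  Since $\abs{\cosh(x+iy)}\ge\abs{\cos y}$, Taylor's formula gives
  \[
    \abs{\psi(p,\zeta)}\le\frac{d^2}4\int_0^1(1-t)\sec^2\frac{t\delta}2\,dt
    =\frac{d^2}{\delta^2}\log\sec\frac\delta2 . \qedhere
  \]
\end{proof}

For Theorem~\ref{region} we will show that the two-point values of $\psi$
already form a convex set. This depends on a monotonicity property.

\begin{lemma}\label{angle}
  Let $0<d\le3$, $\zeta=x+iy=de^{i\phi}$ and $D=2(\cosh x-\cos y)$. Then
  $T=(\sin y)/(xD)$ is an increasing function of $\phi\in(0,\pi/2)$.
\end{lemma}
\begin{proof}
  Put $n_k=4\pi^2k^2$, so that
  $D=\abs{2\sinh(\zeta/2)}^2=d^2\prod_{k\ge1}\abs{1+\zeta^2/n_k}^2$.
  Differentiation and the partial fraction expansion of $\cot y$ give
  \[
    \frac{\partial_\phi\log T}{xy}
    =\frac1{x^2}+\frac1{y^2}-\sum_{k\ge1}\frac2{k^2\pi^2-y^2}+N,
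    \qquad N=\sum_{k\ge1}\frac{8n_k}{\abs{n_k+\zeta^2}^2}.
  \]
  We have $\pi^2-y^2\ge x^2+(\pi^2-9)$. Using the Cauchy--Schwarz inequality
  for the term $k=1$, we obtain
  \[
    \sum_{k\ge1}\frac2{k^2\pi^2-y^2}
    \le\frac1{x^2}+\frac{(\sqrt2-1)^2}{\pi^2-9}
        +\frac2{\pi^2}\sum_{k\ge2}\frac1{k^2-1}
    <\frac1{x^2}+0.35 .
  \]
  It remains to check that $y^{-2}+N>0.35$. Note that $\sum_k8/n_k=\frac13$.
  If $y^2\le7$, then $y^{-2}+N\ge\frac17+\frac13(1+9/n_1)^{-2}>0.36$. If
  $y^2\ge7$, then $\abs{n_k+\zeta^2}^2\le n_k^2-10n_k+81<n_k^2$, so
  $y^{-2}+N\ge\frac19+\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{region}]
  Let $A=\{\psi(p,\zeta):0\le p\le1,\ \abs\zeta\le d\}$, and let $B$ be its
  convex hull. By Lemma~\ref{hull}, $A\subseteq\log S_d\subseteq B$.

  Fix $\lambda$ with $\abs\lambda=1$, and let $(p,\zeta)$ maximise
  $\Re(\bar\lambda\psi)$. For $0<p<1$, the function $\psi(p,\cdot)$ is
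  holomorphic, nonconstant and zero at the origin. The open mapping theorem
  therefore shows that $A$ contains a neighbourhood of~$0$, and that the
  maximiser has $0<p<1$ and $\abs\zeta=d$. By symmetry, take
  $\zeta=x+iy=de^{i\phi}$ with $\abs\phi\le\pi/2$. With
  $W=p+1/(e^\zeta-1)\ne0$, we have
  \[
    \zeta\,\partial_\zeta\psi=p(1-p)\frac\zeta W,\qquad
    \partial_p\psi=\frac\zeta W\Bigl(\frac1\zeta-W\Bigr).
  \]
  Maximality in $\zeta$ makes $\bar\lambda\zeta/W$ real and positive.
  Maximality in $p$ then gives $\Re W=\Re(1/\zeta)$, which says that
  $p=p(\zeta)$. Thus $W=x/d^2-i(\sin y)/D$, and $\lambda=e^{i\nu(\phi)}$,
  where
  \[
    \nu(\phi)=\phi+\arctan\frac{d^2\sin y}{xD},\qquad \nu(\pm\pi/2)=\pm\pi .
  \]
  The function $\nu$ is odd and continuous, and it is strictly increasing by
  Lemma~\ref{angle}. So each $\lambda$ determines~$\phi$, apart from the
  identification of $\pm\pi/2$, and every $\phi$ arises in this way. In
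  particular $0<p(de^{i\phi})<1$ for all~$\phi$.

  Put $\Gamma(\phi)=\psi(p(de^{i\phi}),de^{i\phi})$. This curve is closed,
  since $p(\pm id)=\frac12$. We have shown that $\Gamma(\phi)$ is the only
  point of~$A$, and hence of~$B$, on the supporting line with outer normal
  $e^{i\nu(\phi)}$. So $\Gamma$ traces the boundary of~$B$. If
  $\Gamma(\phi_1)=\Gamma(\phi_2)$, then the pair $(p,\zeta)$ belonging to
  $\phi_1$ is a maximiser for $\lambda=e^{i\nu(\phi_2)}$, whence
  $e^{i\nu(\phi_1)}=e^{i\nu(\phi_2)}$. So the curve is simple.

  The closed curves $\phi\mapsto\psi(p(de^{i\phi}),tde^{i\phi})$,
  $0\le t\le1$, contract $\Gamma$ to a point within~$A$. Hence $A$ contains
  every point enclosed by~$\Gamma$, and $A=\log S_d=B$. The theorem follows,
  because the exponential function is injective on the strip
  $\abs{\Im z}<\pi$.
\end{proof}

\subsection{The complex case: maxima on three points}\label{ss:three}

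The calculation in the following lemma is a rearrangement of one in the proof
of \cite[Theorem~2.1]{IM}.

\begin{lemma}\label{variation}
  Let $Z$ have mean zero and a support of three non-collinear points. Suppose
  that $Z$ maximises $\abs{\E e^{Y-\E Y}-1}$ among variables $Y$ supported on
  these points, and that $\E e^Z-1=Re^{i\theta}$ with $R>0$. Then
  $-R\cos\theta\ge1$, and each point $z$ of the support satisfies
  \[ \Re\bigl(e^{-i\theta}(e^z-1-z)\bigr)=R(1+\Re z). \]
\end{lemma}
\begin{proof}
  Let $L:\Complexes\to\Complexes$ be the real-affine function that agrees with
  $e^z$ at the three points, and put $C=L(0)=\E e^Z$. The variable $Y$ with
  mean $w=x+iy$ has $\E e^{Y-\E Y}=e^{-w}L(w)$, so $\abs{e^{-w}L(w)-1}$ has a
  local maximum at $w=0$. Its first derivative vanishes there, which means
  that
  \[ L(w)=C(1+w)+i(C-1)\ell(w) \]
  for a real-valued, real-linear function~$\ell$. At a point $z$ of the
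  support this reads $e^z-1-z=(C-1)(1+z+i\ell(z))$, giving the second claim.

  Expanding to second order, we find
  \[
    R^{-2}\abs{e^{-w}L(w)-1}^2
    =1+(\ell(w)+y)^2-x^2-R^{-1}\Re(e^{-i\theta}w^2)+O(\abs w^3).
  \]
  Hence the quadratic form $Rx^2+\Re(e^{-i\theta}w^2)$ is positive
  semidefinite. Its determinant is $-R\cos\theta-1$, giving the first claim.
\end{proof}

Call a triangle \emph{$d$-critical} if it has diameter at most~$d$, contains
the origin in its interior, and there is an angle $\theta$ with
$-G\cos\theta\ge1$ such that every vertex $z=x+iy$ satisfies
\begin{equation}\label{curve}
   \Re\bigl(e^{-i\theta}(e^z-1-z)\bigr)=G(1+x).
\end{equation}
We will show that no such triangle exists for $d\ge3$. We first exclude the
vertices from the interior of an ellipse with axis $[-a,b]$. Define
\[ \rho(d)=\frac{Mb^3}{Gd(1+b)} . \]

\begin{lemma}\label{ellipse}
  Every solution of~\eqref{curve} satisfies $y^2\ge\rho(d)(x+a)(b-x)$.
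  The function $\rho$ is increasing on $[3,\infty)$.
\end{lemma}
\begin{proof}
  We may assume that $-a\le x\le b$. Put
  \[
    h(z)=\int_0^1te^{(1-t)z}\,dt,\qquad k(t)=\frac1d\int_{-a}^be^{tv}\,dv .
  \]
  Then $e^z-1-z=z^2h(z)$ and $\abs{h(z)}\le h(x)$, so~\eqref{curve} gives
  $(x^2+y^2)h(x)\ge G(1+x)$. Equivalently,
  \[
    y^2h(x)\ge M(1+x)-e^x=(x+a)(b-x)\int_0^1te^{(1-t)x}k(t)\,dt,
  \]
  where the equality follows by integration from~\eqref{chord}.

  The last integral divided by $h(x)$ is the mean of $k$ under the density on
  $[0,1]$ proportional to $te^{-tx}$. The function $k$ is increasing, since it
  is convex and $k'(0)=(b-a)/2>0$. The derivative of this mean with respect to
  $x$ is minus the covariance of $t$ and $k(t)$, so the mean is smallest at
  $x=b$. There the integral equals $(e^b-M)/d=Mb/d$, and $h(b)=G(1+b)/b^2$.
  Their ratio is~$\rho(d)$.

  By~\eqref{derivs}, $(\log\rho)'=\bigl(2a-1+a(3/b-b/G)\bigr)/d$. We have
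  $h(b)\ge\frac12+\frac b6+\frac{b^2}{24}\ge\frac13(1+b)$, so $G\ge b^2/3$.
  Since $a>\frac12$ for $d\ge3$, the derivative is positive.
\end{proof}

We will use the following values, rounded to four decimal places, together
with the monotonicity of $a$, $M$ and~$\rho$.
\[
\begin{array}{c|ccc}
   d & a & M & \rho\\ \hline
   3   & 0.8428 & 2.7388 & 1.6694\\
   \pi & 0.8581 & 2.9879 & 1.7349\\
   4.1 & 0.9309 & 5.7053 & 2.2577
\end{array}
\]
Let $m=(b-a)/2>0$ be the midpoint of $[-a,b]$. Call a vertex $x+iy$
\emph{left} if $x<m$, and \emph{right} if $x\ge m$. A vertex $z_j$ will have
real part $x_j$ and imaginary part~$y_j$.

\begin{lemma}\label{large}
  There is no $d$-critical triangle for $d\ge4.1$.
\end{lemma}
\begin{proof}
  Suppose that there is one. Here $M>5.7$, $a>0.9$ and $\rho>\frac94$.
  We first show that no vertex lies in the lens
  \[ \mathcal L=\{z:\abs{z+a}\le d,\ \abs{z-b}\le d\}. \]
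  The left side of~\eqref{curve} is nonpositive for real~$z$, so neither $-a$
  nor $b$ is a vertex. A vertex in $\mathcal L$ therefore has $x=-a+\tau d$
  with $0<\tau<1$. Lemma~\ref{ellipse} gives
  \[
    \tfrac94\tau(1-\tau)\le y^2/d^2\le1-\max\{\tau,1-\tau\}^2,
  \]
  so $\frac15\le\tau\le\frac45$. Since $a<1$, we have
  \begin{align*}
    \frac{e^x}{1+x}&=Me^{x-b}\,\frac{1+b}{1+x}
        \le\frac{Me^{-4.1(1-\tau)}}\tau,\\
    \frac{\abs{1+z}}{1+x}&\le\frac{\abs{a+z}}{a+x}
        \le\min\bigl\{\sqrt{2/\tau},\,1/\tau\bigr\}.
  \end{align*}
  By~\eqref{curve}, the sum of the two right sides is at least $M-1$. This sum
  is convex in $\tau$ on each of $[\frac15,\frac12]$ and $[\frac12,\frac45]$.
  At $\tau=\frac15,\frac12,\frac45$ it is at most
  \[ 0.19M+3.17,\qquad 0.26M+2,\qquad 0.56M+1.25, \]
  respectively. All three are less than $M-1$, so no vertex lies
  in~$\mathcal L$.

  There is a left vertex, since the triangle contains the origin. There is
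  also a right vertex. Otherwise, averaging~\eqref{curve} with the barycentric
  coordinates of the origin as weights would give
  \[
    M-2\le e^m=M(1+b)e^{-d/2}\le M(d+0.1)e^{-d/2}<0.55M,
  \]
  which is false. The vertices do not all lie strictly on one side of the real
  axis, so some left vertex $z_0$ and some right vertex $z_1$ satisfy
  $y_0y_1\le0$. As they lie outside~$\mathcal L$, we have $\abs{z_0-b}>d$ and
  $\abs{z_1+a}>d$.

  If $x_0\le-a$, then $\abs{z_1-z_0}\ge\abs{z_1+a}$. If $x_1\ge b$, then
  $\abs{z_1-z_0}\ge\abs{z_0-b}$. In the remaining case,
  \[
    \abs{z_1-z_0}^2=\abs{z_1+a}^2+\abs{z_0-b}^2-d^2
       +2(x_0+a)(b-x_1)-2y_0y_1>d^2 .
  \]
  Each case contradicts the bound on the diameter.
\end{proof}

For smaller $d$ the ellipse is not tall enough for this argument, and we must
make fuller use of the restriction on~$\theta$.

\begin{lemma}\label{middle}
  There is no $d$-critical triangle for $3\le d\le4.1$.
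\end{lemma}
\begin{proof}
  Suppose that there is one. Here $1.73<G<5$ and $\frac15<a/d<\frac12$, so
  that $\frac53ab>d^2/4$. By Lemma~\ref{ellipse}, every vertex satisfies
  \begin{equation}\label{ell53}
     y^2\ge\tfrac53(x+a)(b-x).
  \end{equation}
  After complex conjugation if necessary, we may take $\pi/2<\theta\le\pi$.
  Put $c=-\cos\theta\ge1/G$ and $s=\sin\theta\ge0$. Then~\eqref{curve} becomes
  \begin{equation}\label{curve2}
     e^x\cos(y-\theta)=(G-c)(1+x)+sy .
  \end{equation}
  Let $\omega(x)=\min\{1,e^{b-x}\}$. By~\eqref{chord},
  \begin{equation}\label{omega}
     (1+x)e^{-x}\ge\omega(x)/M\qquad(x\ge0).
  \end{equation}

  \medskip\noindent
  \emph{Step 1. Every vertex with $x\ge0$ has
  $\abs y\ge\frac\pi3\,\omega(x)$.}

  If $y=-t$ with $0\le t\le\pi/2$, then the left side of~\eqref{curve} is
  \[
    c(1+x-e^x\cos t)+s(t-e^x\sin t)\le(1+x)+(\pi/2-1)<G(1+x).
  \]
  So we need only consider $y>0$. The inequality $cG\ge1$ is equivalent to
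  $(G-c)/M\ge1-c$. Hence \eqref{curve2} and~\eqref{omega} give
  $\cos(y-\theta)\ge(1-c)\omega$, where $\omega=\omega(x)$. Now
  $\theta-\pi/2=\arcsin c$, and on $[0,1]$ the function $\arcsin$ lies above
  its tangent at~$\frac12$. Therefore
  \[
    y\ge\arcsin c+\arcsin\bigl((1-c)\omega\bigr)
     \ge\frac\pi3-\frac2{\sqrt3}(1-c)(1-\omega)\ge\frac\pi3\,\omega,
  \]
  where the last inequality uses $c>\frac15$.

  \medskip
  The lower half of the ellipse in~\eqref{ell53} consists of the points
  \[
    P(\alpha)=-a+\alpha d-i\,d\,V(\alpha),\qquad
    V(\alpha)=\sqrt{\tfrac53\alpha(1-\alpha)},\qquad 0\le\alpha\le1 .
  \]
  If $\Im z\ge0$, then $\abs{z-P(\alpha)}^2$ is the sum of a nonnegative
  multiple of $V(\alpha)$ and a quadratic with leading coefficient
  $-\frac23d^2$. Consequently,
  \begin{equation}\label{concave}
    \text{$\abs{z-P(\alpha)}^2$ is concave in $\alpha$ whenever $\Im z\ge0$.}
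  \end{equation}

  \medskip\noindent
  \emph{Step 2. If $z$ is a right vertex with $y>0$, then
  $\abs{z-P(\alpha)}>d$ for $0.04\le\alpha\le\frac12$.}

  Suppose first that $x\ge b$. Then $\abs{z-P(0)}>d$. Projecting onto the
  direction $e^{i\pi/3}$ and using Step~1, we also have
  \begin{align*}
    \abs{z-P(\tfrac12)}
      &\ge\frac{1+\sqrt5}4\,d
         +\frac12\Bigl(x-b+\frac\pi{\sqrt3}\,e^{b-x}\Bigr)\\
      &\ge\frac{1+\sqrt5}4\,d+\frac12\Bigl(1+\log\frac\pi{\sqrt3}\Bigr)
       >0.809\,d+0.797>d .
  \end{align*}
  The claim follows from~\eqref{concave}.

  Now suppose that $x<b$, and put $\beta=\max\{0.04,(b-x)/d\}\le\frac12$.
  Since $d\,V(0.04)<1.04<\pi/3$, Step~1 and~\eqref{ell53} give
  $y\ge d\,V(\beta)$. Also $x\ge b-\beta d$, so
  \[
    d^{-2}\abs{z-P(\alpha)}^2
      \ge(1-\alpha-\beta)^2+\bigl(V(\alpha)+V(\beta)\bigr)^2 .
  \]
  By~\eqref{concave} and symmetry, the right side is concave in each variable.
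  Its minimum on $[0.04,\frac12]^2$ is therefore attained at a corner. The
  corner values are $1.1024$, $1.018\ldots$ (twice) and~$\frac53$, which
  completes Step~2.

  \medskip
  Step~2 used only \eqref{ell53} and the conclusion of Step~1, so its mirror
  image in the real axis holds too. Together with~\eqref{ell53}, it shows that
  for a left vertex $z_0$ and a right vertex~$z_1$,
  \begin{equation}\label{opposite}
     y_0y_1\le0\quad\Longrightarrow\quad x_0<-a+0.04\,d<0 .
  \end{equation}
  Indeed, if $y_1>0\ge y_0$ and $x_0\ge-a+0.04\,d$, then $z_0$ lies at or
  vertically below one of the points $P(\alpha)$ in Step~2, and so
  $\abs{z_1-z_0}>d$.

  \medskip\noindent
  \emph{Step 3. Two right vertices cannot lie on opposite sides of the real
  axis.}

  Suppose that $z_1=x_1+iu$ and $z_2=x_2-it$ are right vertices with $u,t>0$.
  The third vertex is left, and \eqref{opposite} applies to it and one of
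  $z_1,z_2$. Hence $x_j<b+0.04\,d$ and $\omega(x_j)>e^{-0.164}>0.848$ for
  $j=1,2$. By Step~1, $u>0.88$. Since $u+t\le d$, it follows that
  \[
    \frac t{1+x_2}\le\frac{d-0.88}{d/2+1-a}<
    \begin{cases} 1.33, & d\le\pi,\\ 1.52, & d\le4.1. \end{cases}
  \]
  Thus $\kappa=\abs{1+z_2}/(1+x_2)$ is less than $1.82$, and is less than
  $1.67$ if $d\le\pi$. As $G(3)>1.73$ and $G(\pi)>1.98$, we always have
  $\kappa<G$.

  Using $c(1+x_2)+st\le\abs{1+z_2}$, we obtain from \eqref{curve2}
  and~\eqref{omega} that
  \[
    \cos(u-\theta)\ge0.848\,\frac{G-1}M>0,\qquad
    \cos(t+\theta)\ge0.848\,\frac{G-\kappa}M>0 .
  \]
  Positivity forces $u>\theta-\pi/2$ and $t>3\pi/2-\theta$. Since
  $\sin v\le v$ for $v\ge0$, it follows that
  \[
    d-\pi\ge u+t-\pi\ge\cos(u-\theta)+\cos(t+\theta)>1.69-\frac{4.1}M>0 .
  \]
  By~\eqref{derivs}, $(\log M)'<b/d<0.8$ on $[3,4.1]$, so
  $M\ge5.7\,e^{-0.8(4.1-d)}$. We conclude that $\pi<d\le4.1$ and
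  \[ 1.69-0.72\,e^{0.8(4.1-d)}-(d-\pi)<0 . \]
  But the left side is concave in~$d$, exceeds $0.1$ at $d=\pi$, and exceeds
  $0.01$ at $d=4.1$. This contradiction completes Step~3.

  \medskip\noindent
  \emph{Step 4. Some edge is longer than~$d$.}

  The vertices with $x\ge0$ all lie strictly on one side of the real axis.
  None is on the axis, by Step~1. Two right vertices are on the same side by
  Step~3, and a left and a right vertex are on the same side
  by~\eqref{opposite}. Finally, a left vertex with $x\ge0$ has
  $y^2\ge\frac53ab>d^2/4$, so two such vertices are also on the same side.
  We will make no further use of~$\theta$, so we may reflect the triangle and
  take that side to be the upper one.

  The negative imaginary axis meets an edge $z_0z_1$ with $x_0\le0\le x_1$.
  By the previous paragraph, $z_1$ lies in the open first quadrant and $z_0$
  in the open third quadrant. Moreover, $z_0$ lies in the cone spanned by
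  $-z_1$ and~$-i$. So the rays from the origin through $-z_1$, $z_0$ and $-i$
  meet the ellipse at points $P(\alpha_1)$, $P(\alpha_0)$ and $P(a/d)$, with
  $\alpha_1\le\alpha_0\le a/d$.

  Let $\phi=\arg z_1$. The chord of the ellipse through the origin in
  direction $\phi$ has squared length
  \[
    \frac{\frac{25}9d^2\cos^2\phi+\frac{20}3ab\sin^2\phi}
         {\bigl(\frac53\cos^2\phi+\sin^2\phi\bigr)^2}
    >d^2\,\frac{\frac{25}9\cos^2\phi+\sin^2\phi}
         {\bigl(\frac53\cos^2\phi+\sin^2\phi\bigr)^2}\ge d^2 .
  \]
  Since $z_1$ satisfies~\eqref{ell53}, we get $\abs{z_1-P(\alpha_1)}>d$.
  We also have $\abs{z_1-P(a/d)}>d$. This is Step~2 if $z_1$ is right, while
  if $z_1$ is left it holds because $y_1>d/2$ and $\Im P(a/d)<-d/2$. Now
  \eqref{concave} gives $\abs{z_1-P(\alpha_0)}>d$.

  By~\eqref{ell53}, $z_0=rP(\alpha_0)$ with $r\ge1$. As $z_0$ and $z_1$ lie in
  opposite quadrants, $\abs{z_1-z_0}\ge\abs{z_1-P(\alpha_0)}>d$. This
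  contradicts the bound on the diameter.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{ss:main}

\begin{lemma}\label{threepoints}
  If the support of $Z$ consists of three non-collinear points and
  $\Diam Z\le d$, then $\abs{\E e^{Z-\E Z}-1}<G(d)$.
\end{lemma}
\begin{proof}
  Suppose not. Let $R\ge G(d)$ be the maximum of $\abs{\E e^{Y-\E Y}-1}$ over
  all $Y$ supported on the three points. Some maximiser gives positive
  probability to all three: take $Z$ itself if $R=G(d)$, and use
  Lemma~\ref{twopoints} otherwise. Replace $Z$ by this maximiser, translated
  to have mean zero, and increase $d$ until $G(d)=R$.

  By Lemma~\ref{variation}, the support of $Z$ is now the vertex set of a
  $d$-critical triangle. Lemmas~\ref{large} and~\ref{middle} show that $d<3$.
  By Theorem~\ref{region}, $\E e^Z=\Phi(p,\zeta)$ for some $p\in[0,1]$ and
  $\abs\zeta\le d$. The case of equality in Lemma~\ref{twopoints} then gives
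  $\E e^Z=M$. Hence, by Lemma~\ref{Hoeff},
  \[ \E\bigl(e^{\Re Z}\cos\Im Z\bigr)=M\ge\E e^{\Re Z}. \]
  Since $\abs{\Im Z}\le d<3$, this forces $Z$ to be real, contrary to the
  points being non-collinear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
  Assume that $\E Z=0$. Let $\mathcal P$ be the set of probability measures
  with mean zero carried by the support of~$Z$. It is convex and weakly
  compact, and each of its extreme points is supported on an affinely
  independent set, so on at most three points
  (see \cite{Winkler} or \cite[Corollary~11]{Pinelis}).

  Choose $\theta$ so that $e^{-i\theta}(\E e^Z-1)\ge0$, and consider the
  continuous affine functional
  \[ I(\mu)=\Re\Bigl(e^{-i\theta}\int(e^z-1)\,d\mu(z)\Bigr) \]
  on~$\mathcal P$. By Lemmas~\ref{twopoints} and~\ref{threepoints},
  $I(\mu)\le G$ at every extreme point, and equality is possible only at the
  law of~$H_d$. The Krein--Milman theorem gives $\abs{\E e^Z-1}\le G$.

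  If equality holds, then the law of $Z$ lies in the compact face
  $\{\mu\in\mathcal P:I(\mu)=G\}$. The only extreme point of this face is the
  law of~$H_d$, so the face consists of that law alone. Conversely,
  $\E e^{H_d}-1=G$ by~\eqref{chord}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mart}]
  As in \cite[Theorem~2.7]{IM2}, we condition one step at a time. Applying
  Lemma~\ref{Hoeff} to the conditional laws of the real parts gives
  $\E\abs{e^{Z_{k-1}-Z_0}}\le\prod_{j<k}M(d_j)$. Applying Theorem~\ref{main}
  to the conditional law of $Z_k$ then gives
  \[
    \abs{\E e^{Z_k-Z_0}-\E e^{Z_{k-1}-Z_0}}
      \le\bigl(M(d_k)-1\bigr)\prod_{j<k}M(d_j).
  \]
  Summing over $k$ proves the bound. Independent increments with the laws of
  $H_{d_1},\ldots,H_{d_n}$ attain it.
\end{proof}

\subsection{Conclusions}

Theorem~\ref{main} identifies the smallest disk with centre $1$ that contains
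$S_d$, for every~$d$, and shows that $S_d$ meets its boundary only at~$M(d)$.
It would be interesting to know how far the centre can be moved to the right
before the disk with $M(d)$ on its boundary ceases to contain~$S_d$.

We have determined $S_d$ itself only for $d\le3$. We do not expect $3$ to be
the exact limit of Theorem~\ref{region}. Some restriction appears to be
needed, however, since the computations in~\cite{IM} show values of
three-point variables that no two-point variable with the same bound on its
diameter attains. Isaev and McKay raised the possibility that this never
happens in the right half-plane. For $d>3$ we leave that question open.

\begin{thebibliography}{9}

\bibitem{Hoeffding}
W.~Hoeffding, Probability inequalities for sums of bounded random variables,
\textit{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.

\bibitem{IM}
M.~Isaev and B.~D.~McKay, On a bound of Hoeffding in the complex case,
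\textit{Electron. Commun. Probab.} \textbf{21} (2016).
Numbering as in arXiv:1603.00613.

\bibitem{IM2}
M.~Isaev and B.~D.~McKay, Complex martingales and asymptotic enumeration,
\textit{Random Structures Algorithms} \textbf{52} (2018), 617--661.
Numbering as in arXiv:1604.08305.

\bibitem{Pinelis}
I.~Pinelis, On the extreme points of moments sets, arXiv:1204.0249.

\bibitem{Specht}
W.~Specht, Zur Theorie der elementaren Mittel,
\textit{Math. Z.} \textbf{74} (1960), 91--98.

\bibitem{Wilf}
H.~S.~Wilf, Some applications of the inequality of arithmetic and geometric
means to polynomial equations,
\textit{Proc. Amer. Math. Soc.} \textbf{14} (1963), 263--265.

\bibitem{Winkler}
G.~Winkler, Extreme points of moment sets,
\textit{Math. Oper. Res.} \textbf{13} (1988), 581--587.

\end{thebibliography}

\end{document}
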